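\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}
\newcommand{\blk}{\rhd}
\newcommand{\Ot}{\widetilde O}
\newcommand{\E}{\mathbb{E}}

\title{Distributed Metropolis Samplers Beyond the Lipschitz Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng, Hayes and Yin showed that $nT$ steps of a single-site Metropolis chain on $n$ variables can be simulated without bias in $O((1+C)T+\log n)$ rounds, where $C$ is a Lipschitz constant of the Metropolis filters. Liu and Yin extended this bound to the norm $C$ of the Dobrushin matrix. Since $C$ can be of the order of the maximum degree, these results may give no speedup on dense graphs.

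We improve the term $CT$ polynomially. For every chain defined by pairwise hard constraints, we prove that $\Ot(\min\{\kappa^{2/3},\sqrt n\}\,T+1)$ asynchronous rounds with short messages suffice, from every initial configuration. Here $\kappa$ is a weighted degree, of order $1+C$ for colorings and the hardcore model on regular graphs. In particular, these chains have a speedup of $\widetilde\Omega(\sqrt n)$ on every graph, for any number of colors and any fugacity. The result extends to factorized Metropolis filters.

We also show that linear speedup can be exceeded. With a warm start and long messages, a monotone reversible two-spin chain can be simulated in $\Ot(\sqrt{CT}+1)$ rounds. This covers the ferromagnetic Ising model at every temperature, and the exponent of $T$ is optimal.
\end{abstract}

\section{Introduction}

Markov chain Monte Carlo is the standard tool for sampling from a graphical model, and the single-site Metropolis chain is one of its simplest forms. Let $G=(V,E)$ be a graph with $n\ge2$ nodes and maximum degree $\Delta\ge1$, and let $N_v$ be the neighborhood of $v$. Each node $v$ has a \emph{proposal distribution} $\nu_v$ on the spins $[q]$ and \emph{filters} $f^v_{c,c'}:[q]^{N_v}\to[0,1]$. An \emph{update} of a configuration $X\in[q]^V$ at $v$ consists of two steps:
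\begin{enumerate}
\item draw a proposal $c'\sim\nu_v$ and a uniform coin $\beta\in[0,1)$;
\item with $c=X(v)$, set $X(v)\gets c'$ if $\beta<f^v_{c,c'}(X(N_v))$, and otherwise reject the proposal.
\end{enumerate}
For proper $q$-colorings, for instance, the proposal is a uniform color, and it is accepted when no neighbor has that color.

The sequential chain updates one uniformly random node per step. In the continuous-time chain $(Y_t)_{t\ge0}$, every node is updated at the rings of its own rate-1 Poisson clock. Then $Y_T$ is the state of the sequential chain after $\mathrm{Pois}(nT)$ steps, and running up to time $2T+(8\ln n)/n$ produces at least $nT$ steps with probability at least $1-1/n$. We therefore state all results in continuous time. A distributed algorithm on $G$ that produces $Y_T$ in $R$ rounds has \emph{speedup} $nT/R$.

If each update waits for all earlier adjacent updates, the simulation takes $O(\Delta T+\log n)$ rounds. Feng, Hayes and Yin~\cite{FHY} let a node resolve an update as soon as its partial information determines the outcome. Their main theorem assumes that a change at one neighbor moves the filter by at most $C/\Delta$, on average over the proposal, and gives an exact simulation in
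\begin{equation}\label{eq:old}
O\big((1+C)T+\log n\big)
\end{equation}
rounds. Liu and Yin~\cite{LY} proved~\eqref{eq:old} for all single-site dynamics under a weaker assumption. For $u\in N_v$, let $\rho(u,v)$ be the largest total variation distance between the laws of the new spin of $v$ in two configurations that differ only at $u$, and let $\rho(u,v)=0$ otherwise. One may then take $C=\|\rho\|_p$, for any $\ell_p$ operator norm. This is the meaning of $C$ in the rest of the paper. It is always at most $\Delta$.

Other approaches replace the chain or use special features of the target distribution. They include the synchronous chains of~\cite{FSY,FG}, the block dynamics of~\cite{Lee,ADH} for high-temperature spin glasses, and the Picard iteration of~\cite{GZ} for random walk Metropolis on log-concave densities. To our knowledge, \eqref{eq:old} has remained the best bound for simulating the coloring and hardcore chains with arbitrary parameters. For a constant number of colors or a constant fugacity on a regular graph we have $C=\Theta(\Delta)$, so~\eqref{eq:old} is no better than waiting. On dense graphs it guarantees only a constant speedup.

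\subsection{Our results}

We give two polynomial improvements of the term $CT$. The notation $\Ot(\cdot)$ hides powers of $\log(n(T+2))$, and ``with high probability'' means with probability $1-O(1/n)$.

\paragraph{Uniform proper $q$-coloring.}
On a $\Delta$-regular graph this chain has $C=\Theta(\Delta/q)$.

\begin{theorem}\label{thm:color}
For every graph, every $q$ and every initial coloring, the Metropolis chain for proper $q$-colorings can be simulated exactly up to time $T$ by a fully-asynchronous algorithm which, with high probability, takes
\[
\Ot\Big(\min\big\{(1+\Delta/q)^{2/3},\sqrt n\big\}\,T+1\Big)
\]
time units and uses messages of $O(\log n+\log(T+2)+\log q)$ bits.
\end{theorem}

\paragraph{General pairwise constraints.}
A \emph{pair} is an element $x=(v,c)$ of $V\times[q]$. Its \emph{mass} is $\nu(x)=\nu_v(c)$, and the mass of a set of pairs is the sum of their masses.

\begin{condition}\label{cond:block}
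There is a relation $\blk$ on pairs, read ``blocks'', such that:
\begin{itemize}
\item $(u,b)\blk(v,c')$ only if $u\in N_v\cup\{v\}$;
\item in configuration $X$, a proposal $c'$ at $v$ is accepted exactly when no node $u$ has $(u,X(u))\blk(v,c')$.
\end{itemize}
We write $\kappa\ge1$ for any upper bound on $\nu\{y:y\blk x\}$ and $\nu\{y:x\blk y\}$ over all pairs $x$.
\end{condition}

This condition restricts only the form of the filters, since $\kappa=\Delta+1$ is always valid. The relation need not be symmetric, and the chain need not be reversible.

\begin{theorem}[main theorem]\label{thm:main}
Assume Condition~\ref{cond:block}, and let $D=\min\{\kappa^{2/3},\sqrt n\}$. There is a fully-asynchronous algorithm on $G$ with the following properties.
\begin{itemize}
\item The input of node $v$ is $T$, an arbitrary spin $Y_0(v)$, and its own proposal distribution and filters.
\item The output of node $v$ is $Y_T(v)$, and the joint output has exactly the law of the chain at time $T$.
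\item With high probability all nodes halt within $\Ot(DT+1)$ time units, and every message has $O(\log n+\log(T+2)+\log q)$ bits.
\end{itemize}
\end{theorem}

\begin{remark}
The algorithm is that of~\cite{FHY}, and our contribution is its analysis. The bounds of~\cite{FHY} therefore hold at the same time. Ours is the better one once the Lipschitz constant exceeds a fixed power of the logarithm and is comparable to $\kappa$. We do not know whether the exponents $2/3$ and $1/2$ are optimal.
\end{remark}

Theorem~\ref{thm:color} is the case in which $(u,c)\blk(v,c)$ for adjacent $u,v$, so that $\kappa=1+\Delta/q$ is valid. There are two further examples.
\begin{itemize}
\item \textbf{Hardcore model.} Here $\nu_v(1)=\lambda/(1+\lambda)$, and $(u,1)\blk(v,1)$ for adjacent $u,v$. On a regular graph $C=\lambda\Delta/(1+\lambda)$, and we can take $\kappa=1+C$ at every fugacity $\lambda$.
\item \textbf{Soft constraints.} A pairwise Markov random field $\mu(\sigma)\propto\prod_v\nu_v(\sigma_v)\prod_{uv\in E}A_{uv}(\sigma_u,\sigma_v)$ with positive interactions is reversible for the factorized Metropolis filter~\cite{MKK}, which is $\prod_{u\in N_v}\min\{1,A_{uv}(\sigma_u,c')/A_{uv}(\sigma_u,c)\}$. The next corollary applies to it at every temperature.
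\end{itemize}

\begin{corollary}\label{cor:soft}
Suppose that $f^v_{c,c'}(\sigma)=\prod_{u\in N_v}f^{v,u}_{c,c'}(\sigma_u)$, with all factors in $[0,1]$. Then the conclusions of Theorem~\ref{thm:main} hold with $\kappa=\Delta+1$ and with $qT$ in place of $T$ in the complexity bounds. If the factors do not depend on $c$, the factor $q$ is not needed.
\end{corollary}

\paragraph{Monotone Metropolis samplers.}
Our second result improves the dependence on $T$ as well, so it gains over~\eqref{eq:old} even when $C$ is constant.

\begin{condition}\label{cond:mono}
There are two spins, and the update at each node is reversible with respect to a common distribution $\mu$. Moreover, the two spins of each node can be ordered so that every update, with its proposal and coin fixed, preserves the coordinatewise order on configurations.
\end{condition}

The condition holds for the ferromagnetic Ising model with arbitrary couplings and fields, with uniform proposals and the usual filter $\min\{1,\mu(X')/\mu(X)\}$. On a bipartite graph it also holds for the hardcore and antiferromagnetic Ising models, after reversing the order on one side. We call $Y_0$ \emph{$\Gamma$-warm} if its law is at most $\Gamma\mu$ pointwise.

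\begin{theorem}\label{thm:mono}
Assume Condition~\ref{cond:mono}. Let $\Gamma\ge1$ and $\ell=\ln(\Gamma n(T+2))$. There is a fully-asynchronous algorithm, with messages of unbounded size, with the following properties.
\begin{itemize}
\item From every initial configuration it becomes quiescent, and each node $v$ then holds its exact trajectory $(Y_t(v))_{t\le T}$.
\item If $Y_0$ is $\Gamma$-warm, then with probability at least $1-1/n$ this takes $O(\sqrt{CT\ell}+\ell)$ time units.
\end{itemize}
\end{theorem}

For constant $C$, polynomial $\Gamma$ and $\log n\le T\le\mathrm{poly}(n)$, the speedup is $\Omega(n\sqrt{T/\log n})$. For larger $T$ in this range it exceeds the number of processors. This is possible because a node may do a large amount of computation in one round.

Both theorems concern subclasses of the chains in~\cite{FHY}. Two elementary examples show that some restriction is unavoidable, and that $\sqrt T$ is the right order in Theorem~\ref{thm:mono}.

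\begin{proposition}\label{prop:lower}
The following hold even for synchronous algorithms with unbounded messages.
\begin{enumerate}
\item[(a)] Let $\Delta$ be even and $\Delta T\ge80$. For some ferromagnetic Ising model with fields and maximum degree $\Delta$, producing $Y_T$ within total variation distance $1/3$ from every start requires $\lfloor\Delta T/8\rfloor$ rounds.
\item[(b)] For every large $T$, some chain satisfying Condition~\ref{cond:mono} with $C\le1$ and $Y_0\sim\mu$ requires $\Omega(\sqrt T)$ rounds to produce $(Y_0,Y_T)$ within total variation distance $1/40$.
\end{enumerate}
\end{proposition}

By (a), the product form cannot be dropped from Corollary~\ref{cor:soft}, and the warm start cannot be dropped from Theorem~\ref{thm:mono}. We do not show that monotonicity or long messages are necessary.

\section{Model of Asynchrony}

We use the message-passing model of~\cite{FHY}. The nodes of $G$ are processors with private randomness, and its edges are reliable first-in first-out channels. An adversary chooses the message delays, each of which is at most one \emph{time unit}. Local computation is free. Our bounds hold even if the adversary sees all random choices.

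In Theorem~\ref{thm:main} each node halts with its output. In Theorem~\ref{thm:mono} the nodes have identifiers and know a radius $R$ of the order of the stated time bound. Termination there means \emph{quiescence}: no message is in transit and no node has anything to send. If the nodes must halt explicitly, they can do so after the first phase of that algorithm, at the price of an error probability $1/n$ from a warm start.

\section{Technique Overview: \emph{Releases Are Rare}}

Suppose first that a node which blocks a proposal never stops blocking it. The chain then resembles the random greedy construction of an independent set, whose dependency depth is polylogarithmic~\cite{BFS,FN}. The reason, found by Blelloch, Fineman and Shun~\cite{BFS}, is a reduction of degrees. If a pair is still unblocked after time $\delta$, then the unblocked pairs that could block it have mass $O(\log n/\delta)$, since otherwise one of them would have been proposed. A dependency chain can thus make only logarithmically many steps while the elapsed time doubles.

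In a Metropolis chain, one update can \emph{release} many blocked pairs at once, and this restarts the doubling. The main task is to show that a dependency chain meets few restarts. Here is the heuristic count for an interval of length $a$. One update releases about $\kappa a$ proposals. Each of these interacts with about $\kappa a$ others, and each of those has itself been released with probability about $a$. This branching is subcritical when $\kappa^2a^3\ll1$. Alternatively, the whole interval contains about $na$ updates, so $na^2\ll1$ is also enough. Together these suggest $a\approx1/D$.

The count is not a proof, because the pairs that remain unblocked are selected by the same clocks that cause the releases. We separate the two by finding a short earlier interval, a \emph{gap}, in which nothing relevant to the dependency chain is released. Degrees are reduced inside the gap. The clocks after the gap are fresh, and we count releases among them by witness trees in the spirit of~\cite{MT}.

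Theorem~\ref{thm:mono} rests on the fact that, in equilibrium, a disagreement travels only a distance of about $\sqrt{CT}$. We obtain this from Carne's Chebyshev expansion of a reversible kernel~\cite{Carne}. Chebyshev polynomials have been used in a related way for correlation lengths in frustration-free systems~\cite{GH}, with consequences for the dynamical exponent of the Ising model~\cite{MSW}, and for quantum fast-forwarding~\cite{AS}. The expansion controls only expectations. Monotonicity and a hybrid argument turn it into a statement about trajectories.

\section{Distributed Simulation of Continuous-Time Chains}

The updates form a Poisson process on $(V\times[q])\times(0,T]$ with intensity $\nu\otimes dt$, marked by independent coins. Almost surely they are finite in number and have distinct times. Together with $Y_0$ they determine the right-continuous trajectory $(Y_t)$. We write $t(e)$ for the time of an update $e$. When we apply a property of pairs to an update, we mean the pair formed by its node and its proposal.

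\subsection{Pairwise constraints}

Under Condition~\ref{cond:block}, the algorithm of~\cite{FHY} takes the following form.

\medskip\noindent\textbf{Algorithm 1, at node $v$.}
\begin{description}
\item[Phase I.] Generate the updates of $v$. Exchange initial spins, update times and proposals with all neighbors.
\item[Phase II.] Treat the updates $e$ of $v$ in order of time. For each $u\in N_v\cup\{v\}$, consider the updates of $u$ before $t(e)$. Node $v$ knows the outcomes of a prefix of them. Let $S(u)$ consist of the spin of $u$ after this prefix and the proposals of the remaining ones.
\begin{itemize}
\item Accept $e$ as soon as no pair $(u,b)$ with $b\in S(u)$ blocks $e$.
\item Reject $e$ as soon as, for some $u$, every pair $(u,b)$ with $b\in S(u)$ blocks $e$.
\end{itemize}
Send each outcome to all neighbors. After the last update, output the current spin.
\end{description}

We use one fact from the running-time analysis in~\cite{FHY}. With high probability, Phase I takes $O(T+\log n)$ time units with messages of the size stated in Theorem~\ref{thm:main}, the times being truncated so that their order among adjacent nodes is preserved. Messages in Phase II have one bit.

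\subsection{Monotone chains}

Let $Z^v$ be the chain that starts from $Y_0$ and performs only the updates at nodes within distance $R$ of $v$.

\medskip\noindent\textbf{Algorithm 2, at node $v$.}
\begin{description}
\item[Phase I.] Generate the updates of $v$ and their coins. By flooding, collect the inputs and random choices of all nodes within distance $R+1$. Send the tentative trajectory $(Z^v_t(v))_{t\le T}$ to all neighbors.
\item[Phase II.] When a trajectory has arrived from every neighbor, and at each later arrival, recompute the trajectory of $v$ by running its updates against the latest trajectories of its neighbors. If it has changed, send it to all neighbors.
\end{description}
Phase II is a fixed-point iteration of the kind used in~\cite{LY}. Its only purpose is to remove the small error of Phase I.

\section{Analysis of the Algorithms}

\subsection{Proof of correctness}

\begin{lemma}\label{lem:correct}
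Almost surely, Algorithm 1 halts with output $Y_T$, and Algorithm 2 becomes quiescent with the trajectory $(Y_t)_{t\le T}$.
\end{lemma}

\begin{proof}
We use induction over the updates in order of time. In Algorithm 1, if all outcomes before $e$ are correct, then $S(u)$ contains the true spin of $u$ just before $e$. So any decision on $e$ is correct. A decision is reached at the latest when all these sets are singletons.

In Algorithm 2, the recomputed spin of $v$ after an update is a function of the versions held at $v$ of the spins after earlier updates. By induction it changes only finitely often, so finitely many messages are sent. At quiescence every trajectory obeys the update rule with respect to the neighboring trajectories. A second induction shows that the trajectories are the true ones.
\end{proof}

\subsection{Analysis of running time}

Let $\Lambda=n(T+2)$ and $L=\lceil c_0\ln\Lambda\rceil$, where $c_0$ is a large absolute constant.

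\begin{lemma}\label{lem:time}
Under Condition~\ref{cond:block}, with probability at least $1-1/n$, Algorithm 1 halts within $O(DTL^{14}+L^9)$ time units after the last node enters Phase II.
\end{lemma}

\begin{lemma}\label{lem:local}
Under Condition~\ref{cond:mono}, if $Y_0\sim\mu$, then for every node $v$,
\[
\Pr[\exists t\le T:Z^v_t(v)\ne Y_t(v)]\le6n(T+1)^2\gamma,
\quad\text{where}\quad
\gamma=\mathrm e^{-R/2}+4\exp\Big(-\frac{R^2}{128(2CT+1)}\Big).
\]
\end{lemma}

These lemmas are proved in Sections~\ref{sec:chain} and~\ref{sec:diff}. We have not optimized the powers of $L$. Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:correct} and~\ref{lem:time} and the bound on Phase I.

For Theorem~\ref{thm:mono}, choose $R=O(\sqrt{CT\ell}+\ell)$ so that $6\Gamma n^2(T+1)^2\gamma\le1/n$. Passing from $\mu$ to a $\Gamma$-warm start multiplies probabilities by at most $\Gamma$. So with probability at least $1-1/n$ all tentative trajectories are correct. Phase II then sends nothing, and the network is quiescent after $R+2$ time units.

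\begin{proof}[Proof of Corollary~\ref{cor:soft}]
The proof of Lemma~\ref{lem:time} allows each node to have its own finite set of spins, and its bound does not depend on their number. Let an extended spin at $v$ be a tuple $(g,c',(\beta_u)_{u\in N_v})$, which \emph{displays} the spin $c'$. In a proposal, the guess $g$ is uniform in $[q]$, $c'\sim\nu_v$, and the $\beta_u$ are uniform in $[0,1)$, all independently. This proposal is blocked by an extended spin at $v$ that displays a spin other than $g$. It is blocked by an extended spin at $u\in N_v$ that displays $b$ if $\beta_u\ge f^{v,u}_{g,c'}(b)$. Only finitely many ranges of each $\beta_u$ matter, so Condition~\ref{cond:block} holds with $\kappa=\Delta+1$.

The displayed spin of $v$ jumps from $c$ to $c'\neq c$ at rate $\nu_v(c')f^v_{c,c'}(\sigma)/q$. Thus the displayed configuration at time $qT$ has the law of $Y_T$. Neighbors need only the displayed part of each proposal, so messages remain short. If the factors do not depend on $c$, omit the guess.
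\end{proof}

\section{The Dependency Chain}\label{sec:chain}

Assume Condition~\ref{cond:block}. A node $u$ \emph{blocks $x$ at time $t$} if $(u,Y_t(u))\blk x$. A pair that no node blocks is \emph{free}. A \emph{release} of a pair is a time at which it changes from blocked to free. All of these notions refer to the true trajectory, and none depends on the message delays.

\begin{definition}
A \emph{trigger} of an update $e$ is an earlier update $e'$ such that either $e'$ is at the node of $e$, or the node of $e'$ blocks $e$ just before $t(e')$. The \emph{parents} of $e$ are the following updates, when they exist:
\begin{itemize}
\item the preceding update at the node of $e$;
\item if $e$ is accepted, all triggers of $e$ and all earlier updates $e'$ with $e'\blk e$;
\item if $e$ is rejected, the latest update before $e$ of one node that blocks $e$ just before $t(e)$. We choose the node for which this update is earliest. A node that has not yet been updated counts as earliest and contributes no parent.
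\end{itemize}
A \emph{dependency chain} is a sequence of updates, each of which is a parent of the next.
\end{definition}

The choice of the earliest blocker follows the analysis of greedy independent sets in~\cite{FN}.

\begin{proposition}\label{prop:depth}
If every dependency chain has at most $k$ updates, then Algorithm 1 halts within $k$ time units after the last node enters Phase II.
\end{proposition}

\begin{proof}
It suffices to show that an update $e$ at $v$ is resolved once $v$ knows the outcomes of its parents. By then $v$ has reached $e$. Since outcomes arrive in order, $v$ also knows the outcome of every update that precedes a parent at the same node.

If $e$ is rejected, then $S(u)$ is a single blocking spin for the chosen node $u$. Suppose that $e$ is accepted, and fix $u$. The updates of $u$ before $e$ with unknown outcomes are not parents, so their proposals do not block $e$. The remaining element of $S(u)$ is the true spin of $u$ just before the first of these updates, or just before $e$ if there is none. In the first case it does not block $e$ because that update is not a trigger. In the second case it does not block $e$ because $e$ is accepted.
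\end{proof}

\begin{proposition}\label{prop:free}
Let $e'$ be a parent of $e$ that is not a trigger of $e$. Let $r$ be the time of the last trigger of $e$, or $0$ if there is none. Then $e'\blk e$, and $e$ is free at all times in $[r,t(e'))$.
\end{proposition}

\begin{proof}
A node that blocks $e$ at a time $t\in[r,t(e))$ has no update in $(t,t(e))$, since the first such update would be a trigger later than $r$. So it still blocks $e$ just before $t(e)$.

If $e$ is accepted, there is no such node, and $e'\blk e$ by definition. If $e$ is rejected, such a node with $t<t(e')$ would contradict the choice of $e'$. Also, the node of $e'$ blocks $e$ after $e'$ but not just before it. Hence $e'$ is accepted and $e'\blk e$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:time}}

Set
\[
\eta=\Lambda^{-5},\qquad M=6000L^3,\qquad K=M(L+1)+1,\qquad a_*=\frac1{c_1L^6D}.
\]
The large absolute constant $c_1$ is fixed in Section~\ref{sec:witness} and does not depend on $c_0$.

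Cover $(\eta,T]$ by \emph{blocks} $(t_0,t_0+a]$ with $a\le\min\{t_0,a_*\}$ and $t_0<T$. Use intervals $(a,2a]$ with $a=2^{-i}a_*$ up to time $a_*$, and intervals of length $a_*$ afterwards. This takes $O(T/a_*+L)$ blocks. For each block, divide the preceding interval $(t_0-a,t_0]$ into $K$ \emph{gaps} of length $a/K$. Divide the block itself into \emph{windows} of length $a/(8200LK)$. There are $O(DTL^{11}+L^6)$ windows in all.

We will show that, with probability at least $1-1/n$, no update occurs by time $\eta$ and no window contains a dependency chain of $M$ updates. Every dependency chain then has $O(DTL^{14}+L^9)$ updates, and Proposition~\ref{prop:depth} gives the lemma.

A \emph{frame} is an interval $[s-\delta,s]\subseteq[0,T]$ that is either the closure of a gap or a dyadic interval of length $\delta\in[\eta/4,1]$. With respect to a frame, we call a pair $x$
\begin{itemize}
\item \emph{old} if it is free throughout $[s-\delta,s]$;
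\item \emph{light} if at most $L$ nodes block it at time $s$, and $\nu\{y\text{ old}:y\blk x\}\le82L/\delta$.
\end{itemize}
Both properties are determined by the history up to time $s$. The numbers of frames and windows are at most $(\Lambda L)^{O(1)}$, with an exponent that does not depend on $c_0$.

\begin{claim}\label{cl:typical}
With probability at least $1-1/(2n)$, all of the following hold.
\begin{enumerate}
\item[(E1)] All update times exceed $\eta$, and any two differ by at least $\eta$.
\item[(E2)] Every update $e$ has at most $L$ releases in $[t(e)-1,t(e))$.
\item[(E3)] For every frame and every update $e$ with $s<t(e)\le s+1/3$: if all nodes that block $e$ at time $s$ are updated in $(s,t(e))$, then $e$ is light.
\item[(E4)] For every frame, the interval $(s,s+5\delta]$ contains no sequence of $3000L$ old and light updates, with increasing times, in which each blocks the next.
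\end{enumerate}
\end{claim}

For a dependency chain $e_1,\dots,e_M$ and $j\ge2$, define the \emph{designated trigger} $\varphi_j$ as follows. If $e_{j-1}$ is a trigger of $e_j$, then $\varphi_j=e_{j-1}$. Otherwise $\varphi_j$ is the last trigger of $e_j$, if there is one.

\begin{claim}\label{cl:few}
Outside an event of probability $1/(2n)$, properties (E2) and (E3) imply the following. If a window $W$ contains a dependency chain $e_1,\dots,e_M$, then at most $L$ distinct designated triggers of this chain lie in $W$.
\end{claim}

Assume the conclusions of both claims, and suppose that a window $W$ contains a dependency chain $e_1,\dots,e_M$. Delete from $W$ the times of the designated triggers. This removes at most $L$ updates of the chain and leaves at most $L+1$ intervals. Consider one of them. Let $t_*$ be its left endpoint and $e_j,\dots,e_k$ the part of the chain inside it.

For $j<i\le k$, the update $e_{i-1}$ is not a trigger of $e_i$, since its time was not deleted. So the last trigger of $e_i$, if any, is $\varphi_i$, and its time is at most $t_*$. By Proposition~\ref{prop:free},
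\begin{equation}\label{eq:piece}
e_{i-1}\blk e_i\quad\text{and}\quad e_i\text{ is free throughout }[t_*,t(e_{i-1}))\qquad(j<i\le k).
\end{equation}

Fix $i>j$ and put $d=t(e_i)-t_*$, so that $\eta\le d\le1/3$. Choose a power of two $\delta$ with $2\delta<d\le4\delta$, and let $s$ be the largest multiple of $\delta$ strictly below $t(e_i)$. Then $[s-\delta,s]$ is a frame contained in $[t_*,t(e_i))$. By~\eqref{eq:piece}, the updates $e_{i+1},\dots,e_k$ are old for this frame. No node blocks them at time $s$, so they are light by (E3). Since $t_*+2d\le s+5\delta$, property (E4) shows that fewer than $3000L$ of them occur by time $t_*+2d$.

Thus $t(e_i)-t_*$ at least doubles every $3000L$ steps. As $L\ge\log_2(1/\eta)+2$, the interval holds at most $3000L^2$ updates of the chain. The whole chain then has at most $3000L^2(L+1)+L<M$ updates, a contradiction. It remains to prove the two claims.

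\begin{proof}[Proof of Claim~\ref{cl:typical}]
Property (E1) fails with probability at most $n\eta+n^2T\eta\le\Lambda^{-3}$.

Whether an update with pair $x$ at time $t$ violates (E2), or (E3) for a given frame, depends only on the history strictly before $t$. Hence the expected number of violating updates is at most $nT$ times the largest probability of a violation for fixed $x$ and $t$.

For (E2), a release of $x$ requires an update at the only node that blocks $x$. So releases occur at rate at most $1$, and more than $L$ of them fall in a unit interval with probability at most $1/L!$.

For (E3), the probability that more than $L$ nodes block $x$ at time $s$ and all of them are updated in $(s,t)$ is at most $3^{-L}$. To bound the old mass, let $B_r$ be the number of nodes that block $x$ at time $r$. Let $h_r$ be the mass of the pairs $y\blk x$ that are free at time $r$ and whose nodes do not block $x$ at that time. Then $B_r$ increases by one at rate $h_r$ and decreases by one at rate at most $B_r$. Since each node carries mass $1$,
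\[
\nu\{y\text{ old}:y\blk x\}\le h_r+B_r\qquad\text{for all }r\in[s-\delta,s].
\]
Let $\theta_r=\mathrm e^{-3(s-r)}\in[\mathrm e^{-3},1]$ and
\[
\Phi_r=\exp\Big(-\theta_rB_r+\frac1{41}\int_{s-\delta}^r(h_{r'}+B_{r'})\,dr'\Big).
\]
We have $1/41\le\theta_r/2\le1-\mathrm e^{-\theta_r}$ and $\mathrm e^{\theta_r}-1\le2\theta_r$. So the drift of $\Phi_r$ is at most
\[
\Phi_r\Big(-3\theta_rB_r+\frac{\theta_r}2(h_r+B_r)-\frac{\theta_r}2h_r+2\theta_rB_r\Big)\le0.
\]
Thus $\Phi$ is a bounded supermartingale, and $\E\Phi_s\le1$. If $B_s\le L$ and the old mass exceeds $82L/\delta$, then $\Phi_s>\mathrm e^L$. This has probability at most $\mathrm e^{-L}$.

For (E4), condition on the history up to time $s$, and put $m=3000L$. Choosing the pairs from last to first shows that the expected number of sequences is at most
\[
n\Big(\frac{82L}\delta\Big)^{m-1}\frac{(5\delta)^m}{m!}\le n\Big(\frac{410\,\mathrm eL}m\Big)^m\le n2^{-m}.
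\]
A union bound over the frames proves the claim when $c_0$ is large.
\end{proof}

\subsection{Analysis of the witness trees}\label{sec:witness}

We now prove Claim~\ref{cl:few}. Fix a block $(t_0,t_0+a]$, a window $W$ in it, and one of its gaps $(s-\delta,s]$. Let $I=(s,t_0+a]$, which has length at most $2a\le1/3$. In this section, ``old'' and ``light'' refer to the frame $[s-\delta,s]$.

We consider rooted trees whose vertices are distinct updates in $I$. Each vertex $\alpha$ other than the root is attached to a vertex $\alpha'$ by an edge of one of five types.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|p{9cm}|l}
type&requirement&weight\\\hline
O&$\alpha$ lies in $W$ and is old, $\alpha'$ is light, and $\alpha\blk\alpha'$&$1/100$\\
P&$\alpha$ is old, $\alpha'$ is light, and $\alpha\blk\alpha'$&$w_P=164LK$\\
A&$\alpha\blk\alpha'$, or $\alpha'\blk\alpha$, or the node of $\alpha'$ blocks $\alpha$ at time $s$&$w_A=\max\{1,6\kappa a\}$\\
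R&$\alpha$ is at the node of $\alpha'$, or $\alpha'$ is light and the node of $\alpha$ blocks $\alpha'$ at time $s$&$w_R=2a(L+1)$\\
U&none&$w_U=\max\{1,2an\}$
\end{tabular}
\end{center}
Such a tree with $m$ edges is a \emph{witness} if the product of its weights is at most $100^{-m}$.

\paragraph{Witnesses are small.}
Condition on the history up to time $s$. Every requirement in the table is then a deterministic relation between $\alpha$ and $\alpha'$, and the updates in $I$ still form a Poisson process. For fixed $\alpha'$, the weight of a type bounds the total intensity of the admissible $\alpha$.

The expected number of tuples of distinct points of a Poisson process in a given set equals the product intensity of that set. There are at most $4^m$ rooted plane trees with $m$ edges, and $5^m$ assignments of types. Integrating from the leaves to the root, we find that the expected number of witnesses with $m$ edges is at most $n(20/100)^m$. So a witness with more than $L$ vertices exists with probability at most $2n5^{-L}$. For large $c_0$, the sum of this bound over all blocks, windows and gaps is at most $1/(2n)$. From now on we assume that every witness has at most $L$ vertices, and the rest of the argument is deterministic.

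\paragraph{Choice of the gap.}
Let $e_1,\dots,e_M$ be a dependency chain in $W$. If $\varphi_j$ exists, let $\psi_j$ be the last accepted update at the node of $\varphi_j$ strictly before $\varphi_j$, if there is one. Mark the time of each $\varphi_j$, and mark the releases of each $\psi_j$ in $[t(\psi_j)-1,t(\psi_j))$. By (E2), fewer than $K$ times are marked. We choose a gap $(s-\delta,s]$ that contains no marked time. It has three properties, for every $j\ge2$.

\begin{enumerate}
\item[(F1)] \emph{If $e_{j-1}$ and $e_j$ are at different nodes, then $e_j$ is light.}

Otherwise, by (E3), some node blocks $e_j$ at time $s$ and is not updated in $(s,t(e_j))$. Then $e_j$ is rejected, and its only possible parent after time $s$ is the preceding update at its own node.

\item[(F2)] \emph{If $\varphi_j$ does not exist or lies outside $I$, then $e_j$ is old.}

In this case $e_{j-1}$ is not a trigger of $e_j$, and $e_j$ has no trigger after time $s-\delta$. Apply Proposition~\ref{prop:free}.

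\item[(F3)] \emph{If $\psi_j$ lies in $I$, then it is light. Moreover, it is either old, or blocked at time $s$ by a node that has an update in $I$ before $\psi_j$.}

Since $\psi_j$ is accepted, all nodes that block it at time $s$ are updated in $(s,t(\psi_j))$, and (E3) applies. If there are no such nodes, then $\psi_j$ is old, because it has no release in the gap.
\end{enumerate}

\paragraph{Construction of a witness.}
We build a witness that contains every designated trigger in $I$. This proves the claim, since $W\subseteq I$. Start from the single vertex $e_M$. In each stage we add at least one vertex, using any number of edges of type O and at most five other edges, whose weights have product at most $10^{-10}$. Such a stage turns a witness into a larger witness. As $I$ contains finitely many updates, it suffices to give a stage whenever a designated trigger in $I$ is missing.

Suppose first that $D=\kappa^{2/3}$. Then $w_A\le\kappa^{1/3}$, $w_P=O(L^5)$ and $w_R=O(1/(c_1L^5\kappa^{2/3}))$. So for large $c_1$,
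\begin{equation}\label{eq:weights}
w_A^2w_Pw_R\le10^{-10},\qquad\text{and hence also}\qquad w_A^3w_R^2\le10^{-10}.
\end{equation}
If an update in $I$ outside the tree is at the same node as a vertex of the tree, attach it by type R, and the stage is complete. We may therefore assume that the tree is \emph{closed}: with each vertex, it contains all updates in $I$ at the same node.

Let $j$ be the largest index such that $\varphi_j$ lies in $I$ but not in the tree. Let $z$ be the node of $\varphi_j$. Since the tree is closed, it has no vertex at $z$.

\smallskip\noindent\emph{Step 1: reach $e_j$.}
Let $k\ge j$ be the least index such that either $e_k$ is in the tree, or $k>j$ and $\varphi_k$ lies in $I$. Such an index exists because $e_M$ is the root.

Suppose that $e_k$ is not in the tree. Then $\varphi_k$ is in the tree by the maximality of $j$, and it is not at the node of $e_k$ because the tree is closed. So the spin of its node just before $\varphi_k$ blocks $e_k$. This is either the spin of that node at time $s$, or the proposal of an update in $I$ at that node, and such an update is in the tree. In both cases we can attach $e_k$ by type A.

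For $j\le i<k$, the update $e_i$ is not in the tree. It is not a trigger of $e_{i+1}$, since otherwise $\varphi_{i+1}=e_i$ would contradict the maximality of $j$. Hence $e_i\blk e_{i+1}$ by Proposition~\ref{prop:free}, and $e_{i+1}$ is light by (F1). For $j<i<k$, the update $e_i$ is old by (F2) and the minimality of $k$. We can thus attach $e_{k-1},\dots,e_{j+1}$ in turn by type O and then, if $k>j$, attach $e_j$ by type A.

This step uses at most two edges of type A. It adds no update earlier than $e_j$, so it adds none of the updates needed in the next step.

\smallskip\noindent\emph{Step 2: reach $\varphi_j$.}
If $z$ is the node of $e_j$, attach $\varphi_j$ to $e_j$ by type R. Otherwise $e_{j-1}$ is not at the node of $e_j$, by the definition of $\varphi_j$, so $e_j$ is light by (F1). If $z$ blocks $e_j$ at time $s$, again attach $\varphi_j$ to $e_j$ by type R.

In the remaining case, $z$ blocks $e_j$ just before $\varphi_j$ but not at time $s$. Then $\psi_j$ lies in $I$, is not in the tree, and satisfies $\psi_j\blk e_j$. We attach $\psi_j$ as described below, and then attach $\varphi_j$ to it by type R. If $\psi_j$ is not old, let $\chi$ be the earlier update in $I$ given by (F3).
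\begin{itemize}
\item If $\psi_j$ is old, attach it to $e_j$ by type P.
\item If $\psi_j$ is not old and $\chi$ is not in the tree, attach $\psi_j$ to $e_j$ by type A, and $\chi$ to $\psi_j$ by type R.
\item If $\psi_j$ is not old and $\chi$ is in the tree, then $\chi$ was there before Step 1. Omit Step 1, and attach $\psi_j$ to $\chi$ by type A.
\end{itemize}
In every case the stage has at most five edges not of type O. The product of their weights is at most $w_A^2w_Pw_R$ or $w_A^3w_R^2$, so~\eqref{eq:weights} applies.

Finally, suppose that $D=\sqrt n$. Then $w_U\le\sqrt n$, and $w_Uw_R\le10^{-10}$ for large $c_1$. Close the tree and choose $j$ as before, but omit Step 1. In the first two cases of Step 2, attach $e_j$ to the root by type U if it is missing, and attach $\varphi_j$ to $e_j$ by type R. In the remaining case, attach $\psi_j$ to the root by type U, and $\varphi_j$ to $\psi_j$ by type R. This proves Claim~\ref{cl:few}, and with it Lemma~\ref{lem:time}.\qed

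\section{The Spread of Disagreements}\label{sec:diff}

Assume Condition~\ref{cond:mono}. We derive Lemma~\ref{lem:local} from a bound on the effect of one update.

\begin{lemma}\label{lem:diff}
Let $u$ and $v$ be at distance at least $d$. Let $X_0\sim\mu$, and obtain $X'_0$ from $X_0$ by one update at $u$. Run the chains $X$ and $X'$ with the same fresh updates. Then
\[
\Pr[X_t(v)\ne X'_t(v)]\le\mathrm e^{-d/2}+4\exp\Big(-\frac{d^2}{128(Ct+1)}\Big).
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:local}}

We may assume $T>0$. Extend the clocks up to time $2T$, and fix $t\le2T$. List in order of time the updates in $(0,t]$ at distance more than $R$ from $v$. Let $H^i$ be the chain that ignores the first $i$ of them and performs all other updates. On $[0,t]$, the first of these chains is $Y$ and the last is $Z^v$. So if $Y_t(v)\ne Z^v_t(v)$, then $H^{i-1}_t(v)\ne H^i_t(v)$ for some $i$.

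The chains $H^{i-1}$ and $H^i$ both equal $Z^v$ until the $i$-th listed update. One of them performs that update, and afterwards both perform all updates. Each single-node update preserves $\mu$, so $Z^v$ has law $\mu$ at every fixed time. We integrate Lemma~\ref{lem:diff} over the node and the time of the listed update. This bounds the expected number of such indices $i$, and gives
\[
\Pr[Y_t(v)\ne Z^v_t(v)]\le nt\gamma.
\]

Let $h=\min\{T,1\}$. After the first disagreement at $v$, the clock of $v$ stays silent for time $h$ with probability at least $1/\mathrm e$, and the disagreement then persists. Therefore
\[
\Pr[\exists t\le T:Y_t(v)\ne Z^v_t(v)]\le\frac{\mathrm e}h\int_0^{2T}nt\gamma\,dt\le6n(T+1)^2\gamma.
\]
This proves Lemma~\ref{lem:local}.\qed

\subsection{Analysis of a single disagreement}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Let $(P_t)$ be the semigroup of the chain, and let $g$ be the indicator that $v$ has its larger spin. Two configurations $x,x'$ that agree outside $u$ are comparable, and the chains started from them remain ordered. Hence
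\begin{equation}\label{eq:mono}
\Pr[X_t(v)\ne X'_t(v)\mid X_0=x,\,X'_0=x']=|P_tg(x)-P_tg(x')|.
\end{equation}

We first recall the standard linear bound on the speed of a disagreement. Let $p_w(t)$ be the probability that the chains from $x$ and $x'$ have disagreed at $w$ by time $t$. While they agree at $w$, a disagreement arises there at rate at most $\sum_z\rho(z,w)\mathbf 1[X(z)\ne X'(z)]$. Thus
\[
p_w(t)\le\mathbf 1[w=u]+\int_0^t\sum_zp_z(r)\rho(z,w)\,dr,
\]
and iterating gives $p_v(t)\le\sum_kt^k\rho^k(u,v)/k!$. The entry $\rho^k(u,v)$ vanishes for $k<d$ and is always at most $C^k$. Therefore, for all $t\ge0$,
\begin{equation}\label{eq:linear}
|P_tg(x)-P_tg(x')|\le\sum_{k\ge d}\frac{(Ct)^k}{k!}\le\exp(\mathrm eCt-d).
\end{equation}

Now fix $t$, and put $m=\lfloor Ct\rfloor+1$ and $Q=P_{t/m}$. Let $\mathsf T_k$ be the $k$-th Chebyshev polynomial, and let $S$ be a sum of $m$ independent uniform signs. Carne's identity $\xi^m=\E[\mathsf T_{|S|}(\xi)]$ follows by substituting $\xi=\cos\vartheta$. Define
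\[
\pi(\xi)=\E\big[\mathsf T_{|S|}(\xi)\,\mathbf 1[|S|\le d/8]\big].
\]
On $[-1,1]$ we have $|\mathsf T_k|\le1$, so Hoeffding's inequality gives $|\xi^m-\pi(\xi)|\le2\mathrm e^{-d^2/(128m)}$ there. By reversibility, $Q$ is a self-adjoint contraction of $L^2(\mu)$. Hence
\begin{equation}\label{eq:l2}
\|P_tg-\pi(Q)g\|_{L^2(\mu)}\le2\mathrm e^{-d^2/(128m)}.
\end{equation}

The recurrence $\mathsf T_{k+1}=2\xi\mathsf T_k-\mathsf T_{k-1}$ shows that the absolute values of the coefficients of $\mathsf T_k$ sum to at most $(1+\sqrt2)^k\le\mathrm e^k$. So $\pi$ has degree at most $d/8$, and the absolute values of its coefficients sum to at most $\mathrm e^{d/8}$. Since $Ct/m\le1$, applying~\eqref{eq:linear} to each power of $Q$ gives
\begin{equation}\label{eq:poly}
|\pi(Q)g(x)-\pi(Q)g(x')|\le\mathrm e^{d/8}\,\mathrm e^{3d/8-d}=\mathrm e^{-d/2}.
\end{equation}
Both $X_0$ and $X'_0$ have law $\mu$. Take the expectation of~\eqref{eq:mono}, replace $P_tg$ by $\pi(Q)g$ at $X_0$ and at $X'_0$ using~\eqref{eq:l2}, and apply~\eqref{eq:poly}.
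\end{proof}

\section{Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(a) Let $k=\Delta/2$ and $m=\lfloor kT/4\rfloor+1$. Take layers $V_0,\dots,V_m$ of $k$ nodes each, and join consecutive layers completely. For $\sigma\in\{0,1\}^V$ let
\[
\mu(\sigma)\propto A^{\,2\sum_{uv\in E}\sigma_u\sigma_v-\sum_v\sigma_v},\qquad A=100nT.
\]
This is a ferromagnetic Ising model with fields. Use uniform proposals and the usual Metropolis filter. With probability at least $0.99$, no coin up to time $T$ is below $1/A$. On this event the all-zero configuration never changes.

Now start with ones exactly on $V_0\cup V_1$. On the same event, every node with spin one always has a neighbor with spin one, and so keeps its spin. A proposal of one next to such a node is accepted. The ones therefore advance by a layer at rate at least $k/2$. We have $\Pr[\mathrm{Pois}(kT/2)<kT/4]\le\mathrm e^{-kT/16}<0.09$, so $V_m$ contains a one at time $T$ with probability at least $0.9$.

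With fewer than $m-1$ rounds, the output on $V_m$ has the same law for both starts. For one of them the error is at least $(0.9-0.01)/2>1/3$.

(b) Take a path with $3k-1$ nodes. Give it an imaginary neighbor with fixed spin $1$ on the left and one with fixed spin $0$ on the right. Proposals are uniform, and a proposal is accepted if some neighbor has that spin. This chain is monotone and has $C\le1$. Each update is reversible for the uniform distribution $\mu$ on the $3k$ configurations $1^w0^{3k-1-w}$.

The position $w$ performs a continuous-time simple random walk on $\{0,\dots,3k-1\}$. For a suitable $k=\Theta(\sqrt T)$, its law at time $T$ is within $1/100$ of uniform from every start. Under $\mu$, the spins at nodes $k$ and $2k$ have covariance $1/9$. Their joint law is thus at distance at least $1/27$ from every product distribution. With fewer than $k/2$ rounds, the outputs of these two nodes are independent given $Y_0$. The error is then at least $1/27-1/100>1/40$.
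\end{proof}

\end{document}
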